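\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\init}{in}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Doubling the Rank of Explicit Unbalanced Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct explicit $n^k\times n^k\times n$ tensors of rank at least $4n^k-O(n^k/\log\log n)$. The bound holds over every field when $k\le 2^{\sqrt{\log n}}$, and for all $k$ in characteristic zero. For $k\ge2$ the best previous leading constant was $2$. Under the same conditions on $k=\lfloor r/2\rfloor$, we obtain $[n]^r$ shaped tensors of rank $(4-o(1))n^{\lfloor r/2\rfloor}$ or more for odd $r\ge3$. Very few slices are needed. For fixed $\varepsilon>0$ and large $N$, rank $(4-\varepsilon)N$ is reached by polylogarithmically many $N\times N$ slices over every field, and by a constant number in characteristic zero. The tensors are block matrices built from a strong kind of dimension expander, and the proof studies the Koszul cycles of a decomposition.
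\end{abstract}

\section{Introduction}
Writing down a matrix of full rank is trivial. For tensors the same task is wide open. A generic $N\times N\times d$ tensor with $d\le N$ has rank of order $Nd$, yet the lower bounds known for explicit tensors are small multiples of $N$. When $d$ is much smaller than $N$, the multiple has stood at $2$ since 2011. We raise it to $4$.

\subsection{Importance of Explicit Tensors}
Two theorems turn explicit tensors of high rank into lower bounds for arithmetic computation.
\begin{itemize}
\item The circuit size of a trilinear form is at least a constant times the rank of its tensor \cite{Str73}.
\item If $\omega(1)\le r\le O(\log n/\log\log n)$ and an $[n]^r$ tensor has rank $n^{r(1-o(1))}$, then its multilinear form has no formulas of polynomial size \cite{Raz10}.
\end{itemize}
Motivated by the second, Weitz \cite{Wei11} constructed $n^k\times n^k\times n$ tensors of rank at least $2n^k-O(n^{k-1})$ and reshaped them into tensors of order $2k+1$. Alexeev, Forbes and Tsimerman \cite{AFT11} independently reached $2n^k+n-\Theta(k\log n)$. Dvir \cite{Dvi25} used dimension expanders to obtain rank $(2-\varepsilon)N$ with a constant number of slices. More is known for cubes, including rank $3.52n$ over $\mathbb F_2$ \cite{BD80} and border rank $3n-o(n)$ over $\mathbb C$ \cite{Lov26}, but those bounds rely on the third side being long. Our concern is the case $k\ge2$, where we know of no earlier leading constant above $2$ over any field.

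\subsection{Methodology}
The proofs in \cite{Wei11,AFT11} remove one term of a decomposition for each row, column or slice that they eliminate, so they cannot pass the sum of the side lengths. We proceed differently. Our slices are all the block matrices whose blocks lie in a space $\cH$ with an expansion property that we call mixing. Many of these slices have low rank. From $p$ low-rank slices and a decomposition with $R$ terms we form two Koszul complexes, one for the rows and one for the columns.

Mixing prevents the two complexes from having many cycles in complementary degrees. Hence there is a degree $i$ at which the row differential and the matching column differential are both almost injective. The chosen slices vanish on most rows, which makes the images of these differentials orthogonal. Comparing dimensions gives roughly
\[R\ \ge\ \Big(\frac p{p-i}+\frac p{i+1}\Big)N\ \ge\ \frac{4p}{p+1}N.\]
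We then construct mixing spaces, from punctured shift matrices over any field and from a representation of $SL_2(\mathbb F_q)$ in characteristic zero.

\subsection{Definitions}
Logarithms are to base $2$. A family of tensors is \emph{explicit} if a deterministic algorithm lists the entries of each member in time polynomial in their number. The rank $R[A]$ of a tensor $A$ over a field $F$ is the least number of simple tensors with sum $A$. Padding with zeros does not change the rank, and extending the field cannot increase it. We therefore take $F$ algebraically closed in all proofs.

\subsubsection{Slices, Blocks, and Mixing Spaces}
We regard the $d$ slices of an $N\times N\times d$ tensor as bilinear forms. Its rank is the least number of rank-one forms whose span contains the span $X$ of the slices, so we also write it as $R[X]$. For a space $\cH$ of $q\times q$ matrices, $\cH^{M\times M}$ is the space of $M\times M$ block matrices with every block in $\cH$.

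Let $B$ and $P$ be finite-dimensional vector spaces and let $v\in B\otimes P$. Contraction gives $\beta(v)\in P$ for $\beta\in B^*$, and $\phi(v)\in B$ for $\phi\in P^*$. A bilinear form $x$ on $B$ extends to $(B\otimes P)\times(B\otimes P^*)$ by
\[x(b\otimes f,\ b'\otimes\phi)=x(b,b')\,\phi(f).\]
Subspaces $Z\subseteq B\otimes P$ and $Z'\subseteq B\otimes P^*$ are \emph{$X$-orthogonal} if every $x\in X$ vanishes on $Z\times Z'$. We call $Z$ \emph{$\kappa$-full} if $\dim\phi(Z)\ge\kappa$ for every nonzero $\phi\in P^*$.

A space $\cH$ of $q\times q$ matrices is \emph{$(D,\lambda)$-mixing} if the following holds whenever $1\le\dim P\le D$: if $W\subseteq F^q\otimes P$ is $\lambda q$-full and $W'\subseteq F^q\otimes P^*$ is $\cH$-orthogonal to $W$, then $\dim W'\le\lambda q$. For $D=1$ this is the dimension-spreading property of \cite{Dvi25}.

\subsection{The Dimension Theorem and Other Tools}
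We use the following standard facts. A \emph{cone} is a nonempty Zariski closed subset of a vector space that is stable under scalars. The empty set has infinite codimension.

\begin{theorem}[see \cite{Har77}]\label{dim}
Let $\cY$ be a finite-dimensional vector space.
\begin{enumerate}
\item[(i)] Cones $V,V'\subseteq\cY$ satisfy $\codim(V\cap V')\le\codim V+\codim V'$.
\item[(ii)] If $I\subseteq\cY\times\mathbb P^{\rho-1}$ is closed, then its projection to $\cY$ is closed, and some fiber of $I\to\mathbb P^{\rho-1}$ has dimension at least $\dim I-\rho+1$.
\end{enumerate}
\end{theorem}
Part (i) is the affine dimension theorem, which applies because every component of a cone contains the origin.

Write $\Lambda^i=\Lambda^iF^p$. This is an irreducible representation of $GL_p(F)$. We identify $\Lambda^p$ with $F$, and $\Lambda^{p-i}$ with $(\Lambda^i)^*$ by the wedge product. For $0\ne a\in F^p$, the kernel of $a\wedge{}$ on $\Lambda^i$ is $a\wedge\Lambda^{i-1}$. Moreover $(\omega,\omega')\mapsto\omega\wedge a\wedge\omega'$ induces a perfect pairing
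\begin{equation}\label{pair}
\Lambda^i/(a\wedge\Lambda^{i-1})\ \times\ \Lambda^{p-1-i}/(a\wedge\Lambda^{p-2-i})\ \longrightarrow\ F
\end{equation}
of spaces of dimension $\binom{p-1}i$. The last tool is needed only in characteristic zero.

\begin{theorem}[Selberg; see {\cite[Theorem 4.4.2]{Lub94}}]\label{selberg}
For primes $q$, the Cayley graphs of $SL_2(\mathbb F_q)$ with generators $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$ have a spectral gap bounded below independently of $q$.
\end{theorem}

\section{The Main Result}
We first bound the rank of a block tensor, then construct the blocks, and finally choose the parameters. Throughout, $p\ge3$ is an integer and
\[D=2^p,\qquad \lambda=\frac1{pD},\qquad M_0=pD^4(2D^2)^{pD^2}=2^{2^{O(p)}}.\]

\subsection{A Lower Bound for Block Tensors}
\begin{theorem}\label{block}
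If $\cH$ is a $(D,\lambda)$-mixing space of $q\times q$ matrices and $M\ge M_0$, then
\[R[\cH^{M\times M}]\ge(4-11/p)Mq.\]
\end{theorem}

Put $N=Mq$, $B=(F^q)^M$ and $X=\cH^{M\times M}$. For $b=(b_1,\dots,b_M)\in B$ and $0\ne\xi\in F^M$, let $b_\xi=\sum_\mu\xi_\mu b_\mu$. We use the same notation for elements and subspaces of $B\otimes P$. Let $X_\xi\subseteq X$ consist of the forms
\[(b,b')\mapsto\sum_{\mu=1}^M h_\mu(b_\xi,b'_\mu),\qquad (h_1,\dots,h_M)\in\cH^M.\]
These are our low-rank slices. The following lemma shows that $X$ inherits mixing from $\cH$, even after some slices are discarded.

\begin{lemma}\label{robust}
Let $X'\subseteq X$ be a subspace such that $X'\cap X_\xi$ has codimension at most $t$ in $X_\xi$ for every $\xi\ne0$. Let $1\le\dim P\le D$. If $Z\subseteq B\otimes P$ is $\lambda N$-full and $Z'\subseteq B\otimes P^*$ is $X'$-orthogonal to $Z$, then $\dim Z'\le\lambda N+tD^2q$.
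\end{lemma}
\begin{proof}
Let $\rho=\dim P$. For each $\phi\ne0$, the inequality $\dim\phi(Z_\xi)\ge\lambda q$ holds for some coordinate vector $\xi$, and hence for a dense open set of $\xi$. For each $\xi$, it fails on a closed subset of $\mathbb P(P^*)$. Choose $\xi^1,\dots,\xi^\rho$ in turn, each satisfying the inequality at one point of every component of the set where all its predecessors fail. The dimension of this set drops at each step, so it ends up empty. Thus $W=\sum_lZ_{\xi^l}$ is $\lambda q$-full. By mixing, the largest subspace $W'$ that is $\cH$-orthogonal to $W$ has dimension at most $\lambda q$.

For each $l$, the quotient of $X_{\xi^l}\cong\cH^M$ by $X'\cap X_{\xi^l}$ is spanned by the images of at most $t$ of the $M$ summands. Let $I$ be the set of all indices so used, so that $|I|\le t\rho$. The subspace
\[Z''=\{u\in Z': u_\mu=0\text{ for all }\mu\in I\}\]
has codimension at most $t\rho^2q$ in $Z'$. Given $l$, $\mu$ and $h\in\cH$, some element of $X'\cap X_{\xi^l}$ is the sum of $h$ in position $\mu$ and a tuple supported on $I$. Hence $h(v_{\xi^l},u_\mu)=0$ for all $v\in Z$ and $u\in Z''$. So $Z''\subseteq(W')^M$, and $\dim Z''\le\lambda N$.
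\end{proof}

\begin{proof}[Proof of Theorem \ref{block}]
Let $R=R[X]$. There are linear forms $\alpha_j$ on $X$ and $\beta_j,\gamma_j$ on $B$ such that
\[x(b,b')=\sum_{j=1}^R\alpha_j(x)\beta_j(b)\gamma_j(b')\qquad(x\in X).\]
For each $J\subseteq[R]$, the rank of the family $(\alpha_j|_{X_\xi})_{j\in J}$ is maximal on a dense open set of $\xi$. Fix a $\xi$ that maximizes all these ranks. Every form in $X_\xi$ vanishes on $B_0\times B$, where $B_0=\{b:b_\xi=0\}$ has dimension $N-q$.

Let $\cY=X_\xi\otimes F^p$ be the space of $p$-tuples of slices from $X_\xi$. For $Y\in\cY$ put $a_j=\alpha_j(Y)\in F^p$, and for $0\le i\le p$ define the spaces of cycles
\begin{align*}
Z_i(Y)&=\{v\in B_0\otimes\Lambda^i:\ a_j\wedge\beta_j(v)=0\text{ for all }j\},\\
Z'_i(Y)&=\{u\in B\otimes\Lambda^i:\ a_j\wedge\gamma_j(u)=0\text{ for all }j\}.
\end{align*}

\emph{Step 1: choosing $Y$.} We find $t\le D(2D^2)^{pD^2}$ and $Y\in\cY$ such that
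\begin{enumerate}
\item[(a)] the forms $\alpha_j$ with $a_j=0$ have rank at most $t$ on $X_\xi$;
\item[(b)] each $Z_i(Y)$ is $\lambda N$-full or has dimension at most $4N/p$.
\end{enumerate}
For real $z$ and nonzero $\phi\in(\Lambda^i)^*$ let
\[V_i(z)=\{Y:\dim Z_i(Y)\ge z\},\qquad V_i(z,\phi)=\{Y:\dim(Z_i(Y)\cap\ker\phi)\ge z\},\]
where $\ker\phi=\{v:\phi(v)=0\}$. These sets are defined by minors, and each is empty or a cone. The group $GL_p(F)$ acts on $\cY$ and on $\Lambda^i$, and $gV_i(z,\phi)=V_i(z,\phi\circ g^{-1})$.

Let $\zeta_i(c)$ be the largest integer $z$ with $\codim V_i(z)\le c$. Each $\zeta_i$ is nondecreasing, and $0\le\sum_i\zeta_i(c)\le DN$. By pigeonhole there is $c=(2D^2)^e$ with $0\le e<pD^2$ such that
\[\zeta_i(2D^2c)\le\zeta_i(c)+\lambda N\qquad\text{for all }i.\]
Put $z_i=\zeta_i(c)$ and $t=Dc$. The closed set $V'_i=\{Y:\dim Z_i(Y)>z_i+\lambda N\}$ then has codimension greater than $2D^2c=2Dt$.

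Call $i$ \emph{large} if $z_i>3N/p$. We claim that for large $i$ the set
\[U_i=\bigcup_{\phi\ne0}V_i(z_i-\lambda N,\phi)\]
has codimension greater than $t$. It is closed by Theorem \ref{dim}(ii). If the claim fails, the same theorem gives a $\phi$ with $\codim V_i(z_i-\lambda N,\phi)\le t+D$. By irreducibility, some translates $\phi_1,\dots,\phi_\rho$ of $\phi$ under $GL_p(F)$ form a basis of $(\Lambda^i)^*$, where $\rho\le D$. By Theorem \ref{dim}(i), the intersection of the cones $V_i(z_i-\lambda N,\phi_l)$ has codimension at most $D(t+D)\le2Dt$. It therefore contains a point $Y\notin V'_i$. At this point $\dim\phi_l(Z_i(Y))\le2\lambda N$ for every $l$. Since the $\phi_l$ are a basis,
\[z_i-\lambda N\le\dim Z_i(Y)\le2D\lambda N=2N/p.\]
This contradicts largeness and proves the claim.

The cone $\bigcap_iV_i(z_i)$ has codimension at most $(p+1)c\le t$. The following finitely many closed sets all have codimension greater than $t$: the $V'_i$; the $U_i$ for large $i$; and the subspaces $\{Y:a_j=0\text{ for all }j\in J\}$ for which $(\alpha_j|_{X_\xi})_{j\in J}$ has rank greater than $t$. Choose $Y$ in the cone and outside all of them. Then (a) holds. If $i$ is large, then $Y\in V_i(z_i)\setminus U_i$ gives $\dim\phi(Z_i(Y))>\lambda N$ for all $\phi\ne0$. If not, then $\dim Z_i(Y)\le z_i+\lambda N\le4N/p$. This proves (b). We now fix $Y$ and drop it from the notation.

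\emph{Step 2: complementary cycles.} Let $J=\{j:a_j=0\}$ and
\[X'=\{x\in X:\alpha_j(x)=0\text{ for all }j\in J\}.\]
By (a) and the choice of $\xi$, the space $X'$ satisfies the hypothesis of Lemma \ref{robust}. Take $v\in Z_i$ and $u\in Z'_{p-i}$. For $j\notin J$, both $\beta_j(v)$ and $\gamma_j(u)$ are multiples of $a_j$ in the exterior algebra, so their product is zero. Hence for $x\in X'$,
\[x(v,u)=\sum_{j\notin J}\alpha_j(x)\,\beta_j(v)\wedge\gamma_j(u)=0.\]
Since $M\ge M_0$ we have $tD^2q\le\lambda N$, and the lemma gives
\begin{equation}\label{dich}
Z_i\text{ is $\lambda N$-full}\quad\Longrightarrow\quad\dim Z'_{p-i}\le2\lambda N.
\end{equation}
The space $Z'_p=B\otimes\Lambda^p$ has dimension $N$, so $Z_0$ is not $\lambda N$-full. On the other hand $Z_p=B_0\otimes\Lambda^p$ is $\lambda N$-full. So for some $0\le i<p$, the space $Z_{i+1}$ is $\lambda N$-full and $Z_i$ is not. By (b) and \eqref{dich},
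\begin{equation}\label{small}
\dim Z_i+\dim Z'_{p-1-i}\le6N/p.
\end{equation}

\emph{Step 3: counting dimensions.} Write $Y=\sum_ly_l\otimes e_l$. For $v=b\otimes\omega\in B_0\otimes\Lambda^i$ and $u=b'\otimes\omega'\in B\otimes\Lambda^{p-1-i}$ we have
\[\sum_{j\notin J}\beta_j(v)\wedge a_j\wedge\gamma_j(u)=\sum_{l=1}^py_l(b,b')\,\omega\wedge e_l\wedge\omega'=0.\]
Take the direct sum of the pairings \eqref{pair} for $a=a_j$, $j\notin J$. It is a perfect pairing of spaces of dimension at most $R\binom{p-1}i$. The maps $v\mapsto(\beta_j(v))_j$ and $u\mapsto(\gamma_j(u))_j$ into these spaces have kernels $Z_i$ and $Z'_{p-1-i}$, and we have just shown that their images are orthogonal. With \eqref{small} this gives
\[R\binom{p-1}i\ge(N-q)\binom pi+N\binom p{i+1}-\frac{6N}p.\]
Divide by $\binom{p-1}i$ and use $4q\le N/p$ to obtain
\[R\ge(N-q)\Big(\frac p{p-i}+\frac p{i+1}\Big)-\frac{6N}p\ge\frac{4p}{p+1}(N-q)-\frac{6N}p\ge\Big(4-\frac{11}p\Big)N.\qedhere\]
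\end{proof}

\subsection{Constructing Mixing Spaces}
Both constructions begin by shrinking $W$.

\begin{lemma}\label{shrink}
Let $1\le\rho=\dim P\le D$ and $\lambda q\ge2D$. Every $\lambda q$-full subspace $W\subseteq F^q\otimes P$ contains a subspace of dimension $s\ge\lambda q/2$ on which every nonzero $\phi\in P^*$ is injective.
\end{lemma}
\begin{proof}
Each $\phi\ne0$ vanishes on a subspace of $W$ of codimension at least $\lambda q$. The union of these subspaces over $\mathbb P(P^*)$ is a cone of codimension $s\ge\lambda q-\rho+1\ge\lambda q/2$. A general $s$-dimensional subspace of $W$ meets it only at the origin.
\end{proof}

\begin{theorem}\label{anyfield}
There is an absolute constant $c_1$ such that for each prime $q\ge2^{c_1p}$ there is an explicit list of at most $(\log q)^{2^{c_1p}}$ matrices in $\{0,1\}^{q\times q}$ whose span is $(D,\lambda)$-mixing over every algebraically closed field.
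\end{theorem}
\begin{proof}
Put $\delta=\lambda/(4D^2)$ and $m=\lceil3D^2/\delta\rceil$. We index coordinates by $\{0,\dots,q-1\}$. The construction combines a graph and a weight function on this set.

\emph{The graph.} We follow \cite{AIKPS90}. Let $\ell_1<\dots<\ell_K$ be the first $K=\lceil3\log q/\delta\rceil$ primes and let $L=\lceil3\ell_K/\delta\rceil$. For $c_1$ large enough we have $q>\max(\ell_K,m,2D/\lambda)$. Let $G$ be the list of the $KL$ residues $g\ell_j^{-1}\bmod q$ with $1\le g\le L$ and $1\le j\le K$. Join $x$ and $y$ if $\pm(x-y)\in G$.

Fix an integer $a$ with $0<|a|<q/2$, and let $\nu_j\equiv a\ell_j^{-1}\pmod q$ with $|\nu_j|<q/2$. If $|\nu_j|<q/(2\ell_j)$, then $\nu_j\ell_j=a$, which happens for at most $\log q\le\delta K/3$ indices $j$. For every other $j$, the mean of $\exp(2\pi\sqrt{-1}\,g\nu_j/q)$ over $g$ has modulus at most $q/(2L|\nu_j|)\le\delta/3$. So every nontrivial character of $\mathbb Z/q$ has mean at most $2\delta/3$ in modulus over $G$. The expander mixing lemma now gives:
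\begin{equation}\label{expand}
\text{any two sets of at least $\delta q$ vertices are at distance at most $1$.}
\end{equation}

\emph{The weights.} Let $\chi(x)=\lfloor m\,(x^2\bmod q)/q\rfloor$ and $w(x)=2mx+\chi(x)$. The function $w$ is nonnegative and increasing. We claim that
\begin{equation}\label{sparse}
\text{for each }\Delta\ne0,\text{ at most $3q/m$ pairs $(x,y)$ have }w(y)-w(x)=\Delta.
\end{equation}
Indeed, $\Delta$ determines both $z=y-x\ne0$ and $\chi(y)-\chi(x)$. The latter confines the integer $(y^2\bmod q)-(x^2\bmod q)$ to an interval of length $2q/m$. This integer is congruent to $2zx+z^2$ modulo $q$, so it determines $x$.

\emph{The matrices.} Let $H_\Delta$ have entry $1$ in position $(x,y)$ if $w(x)-w(y)=\Delta$, and $0$ otherwise. Let $\cH$ be spanned by the $H_\Delta$ for which $\Delta=w(x)-w(y)$ for some $x,y$ at distance at most $D$. There are at most $4m(2KL+1)^D=(\log q)^{2^{O(p)}}$ of them.

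To prove mixing, let $W$ be $\lambda q$-full, let $W'$ be $\cH$-orthogonal to it, and let $\rho=\dim P\le D$. Replace $W$ by the $s$-dimensional subspace from Lemma \ref{shrink}.

\emph{Step 1: passing to initial subspaces.} Consider a basis $f_1,\dots,f_\rho$ of $P$, its dual basis $\phi_1,\dots,\phi_\rho$, and real numbers $\theta_1,\dots,\theta_\rho$. Give $e_x\otimes f_l$ the weight $w(x)+\theta_l$, and give $e_x\otimes\phi_l$ the opposite weight. Let $\init v$ be the component of highest weight of $v\ne0$, and let $\init W$ be the span of all $\init v$ with $v\in W$. This space is graded and has the same dimension as $W$. Let $\deg W$ be the largest total weight of a nonzero Pl\"ucker coordinate of $W$. The nonzero coordinates of that weight are exactly the nonzero Pl\"ucker coordinates of $\init W$.

We choose the basis and the $\theta_l$ to minimize
\[\Psi=\deg W-\frac s\rho\sum_l\theta_l.\]
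Each $\phi_l$ is injective on $W$, so $\deg W\ge s\max_l\theta_l$ and $\Psi\ge0$. For a fixed basis, $\Psi$ is a maximum of finitely many affine functions of $\theta$, and therefore attains its infimum. As the basis varies, only finitely many such functions $\Psi$ occur, since each depends only on which Pl\"ucker coordinates vanish. So the minimum exists.

Grade $P$ by the $\theta_l$, and let $\phi\in P^*$ be nonzero and homogeneous. A change of basis among vectors of equal weight affects neither $\Psi$ nor $\init W$, so we may assume $\phi=\phi_l$. A nonzero Pl\"ucker coordinate of $\init W$ involves at most $\dim\phi_l(\init W)$ basis vectors of the form $e_x\otimes f_l$. Increasing $\theta_l$ by a small $\tau>0$ thus increases $\deg W$ by at most $\tau\dim\phi_l(\init W)$. By minimality,
\begin{equation}\label{stable}
\dim\phi(\init W)\ge s/\rho\ge2\delta q.
\end{equation}

The spaces $\init W$ and $\init W'$ are still $\cH$-orthogonal. To see this, note that $H_\Delta$ pairs only basis vectors whose weights sum to $\Delta$. If the weights of $\init v$ and $\init u$ sum to $\Delta$, then $H_\Delta(\init v,\init u)=H_\Delta(v,u)=0$. Otherwise $H_\Delta(\init v,\init u)$ is zero trivially.

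\emph{Step 2: splitting into coordinates.} Call $x$ \emph{bad} if $w(x)+\theta_l=w(y)+\theta_{l'}$ for some $y\ne x$ and some $l,l'$, and \emph{good} otherwise. By \eqref{sparse}, at most $3D^2q/m\le\delta q$ vertices are bad. For good $x$, the spaces $e_x\otimes P$ and $e_x\otimes P^*$ are sums of entire weight spaces. Hence
\[\init W=W_{\rm bad}\oplus\bigoplus_{x\text{ good}}e_x\otimes P_x,\qquad \init W'=W'_{\rm bad}\oplus\bigoplus_{x\text{ good}}e_x\otimes Q_x,\]
where $W_{\rm bad}$ and $W'_{\rm bad}$ are supported on bad vertices and each $P_x\subseteq P$ is graded. Put $P_x=0$ for bad $x$. By orthogonality, $Q_y$ annihilates $P_x$ whenever $y$ is good and $x$ is within distance $D$ of $y$. Every proper graded subspace $P'\subset P$ is annihilated by a nonzero homogeneous $\phi$, so \eqref{stable} gives
\begin{equation}\label{escape}
|\{x:P_x\not\subseteq P'\}|\ge\delta q.
\end{equation}

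\emph{Step 3: growing balls.} Let $P_y^{(i)}$ be the sum of the $P_x$ over all $x$ within distance $i$ of $y$. For $0\le i<\rho$ let
\[S_i=\{y:\dim P_y^{(i)}=\dim P_y^{(i+1)}=i\},\]
and partition $S_i$ into classes according to the subspace $P_y^{(i)}$. If $y,y'\in S_i$ are adjacent, then $P_{y'}^{(i)}\subseteq P_y^{(i+1)}=P_y^{(i)}$, so they lie in the same class. The class of a subspace $P'$ is at distance more than $1$ from $\{x:P_x\not\subseteq P'\}$. By \eqref{expand} and \eqref{escape}, it has fewer than $\delta q$ elements. If $|S_i|\ge3\delta q$, we could therefore group the classes into two sets of size at least $\delta q$ with no edge between them, contrary to \eqref{expand}. So $|S_i|<3\delta q$.

A vertex $y$ outside $S_0\cup\dots\cup S_{\rho-1}$ has $\dim P_y^{(i)}\ge i$ for all $i\le\rho$, by induction on $i$. If it is also good, then $P_y^{(\rho)}=P$ forces $Q_y=0$. Consequently
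\[\dim W'=\dim\init W'\le\rho(3\rho+1)\delta q\le4D^2\delta q=\lambda q.\qedhere\]
\end{proof}

Over $\mathbb C$, a spectral gap can take the place of the weights, and the number of matrices no longer depends on $q$.

\begin{theorem}\label{charzero}
For each prime $q\ge2D/\lambda$ there is an explicit list of $2^{O(p)}$ matrices in $\{0,\pm1\}^{q\times q}$ whose span is $(D,\lambda)$-mixing over $\mathbb C$.
\end{theorem}
\begin{proof}
Let $S\cong\mathbb C^q$ be the space of functions of sum zero on $\mathbb P^1(\mathbb F_q)$. The group $SL_2(\mathbb F_q)$ acts on $S$ unitarily. The representation is irreducible because the action on $\mathbb P^1(\mathbb F_q)$ is doubly transitive. In the basis $e_x-e_\infty$, its matrices have entries in $\{0,\pm1\}$.

Put $\delta=\lambda/(2D)$. List all products $h$ of $O(\log(1/\delta))$ factors, each factor being the identity or a generator from Theorem \ref{selberg}. The list has $2^{O(p)}$ members; let $\cH$ be the span of their matrices. By Schur's lemma, conjugation fixes no nonzero traceless endomorphism of $S$. So by Theorem \ref{selberg}, for a suitable length of the products,
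\begin{equation}\label{gap}
\|\mathbb E_h\,hAh^{-1}\|_2\le\delta\|A\|_2\qquad\text{whenever }\tr A=0,
\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

Let $W\subseteq S\otimes P$ be as in the conclusion of Lemma \ref{shrink}, with $\dim W=s$ and $\dim P=\rho$. It suffices to show that $\cH W=\sum_h(h\otimes I)W$ has codimension $s'\le\lambda q$.

Fix a Hermitian metric on $P$ and a generator $\omega$ of $\Lambda^sW$. Every unit $\phi\in P^*$ is injective on $W$, so by compactness $\|(\Lambda^s\phi)\omega\|\ge\eta$ for some $\eta>0$. The singular value decomposition then gives $\|g\omega\|\ge\eta\|g\|^s$ for $g\in SL(P)$. Hence $\|g\omega\|$ attains its minimum. Replacing $W$ by $gW$ does not change $s'$, so we may assume that the minimum is at the identity.

Let $\Pi$ be the orthogonal projection onto $W$. Differentiating at the minimum gives $\tr(\Pi(I\otimes A))=0$ for every traceless Hermitian $A$ on $P$. Therefore $\Pi=\frac s{\rho q}I+\Pi_0$, where every $q\times q$ block of $\Pi_0$ is traceless and $\|\Pi_0\|_2\le\sqrt s$. Let $\Pi'$ project onto the orthogonal complement of $\cH W$. Applying \eqref{gap} to each block,
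\[0=\tr\big(\Pi'\,\mathbb E_h(h\otimes I)\Pi(h\otimes I)^{-1}\big)\ge\frac{ss'}{\rho q}-\delta\sqrt{ss'}.\]
Thus $s'\le\delta^2\rho^2q^2/s\le\lambda q/2$.
\end{proof}

\subsection{The Tensors}
\begin{theorem}\label{few}
There is an absolute constant $c_0$ with the following property. For all $p\ge3$ and $N\ge2^{2^{c_0p}}$ there are explicit $N\times N\times d$ tensors of rank at least $(4-12/p)N$
\begin{enumerate}
\item[(i)] over every field, with entries in $\{0,1\}$ and $d\le(\log N)^{2^{c_0p}}$;
\item[(ii)] over every field of characteristic zero, with entries in $\{0,\pm1\}$ and $d\le2^{2^{c_0p}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q$ be the largest prime at most $N/M_0$, and let $M=\lfloor N/q\rfloor$. By Bertrand's postulate, $M_0\le M\le2M_0$. For $c_0$ large enough, Theorems \ref{anyfield} and \ref{charzero} apply to $q$. Take one slice for each matrix of the relevant list and each of the $M^2$ block positions, and pad with zeros to size $N\times N$. The bounds on $d$ follow from $M_0=2^{2^{O(p)}}$. By Theorem \ref{block} the rank is at least
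\[(4-11/p)(1-1/M_0)N\ge(4-12/p)N.\]
In case (ii) this proves the bound over $\mathbb C$. A decomposition over any other field of characteristic zero is defined over a finitely generated subfield, which embeds in $\mathbb C$.
\end{proof}

\begin{theorem}\label{main}
Let $k\ge1$, and suppose that $k\le2^{\sqrt{\log n}}$ or that $F$ has characteristic zero. There is an explicit $n^k\times n^k\times n$ tensor $A$ over $F$ with
\[R[A]\ge4n^k-O\!\left(\frac{n^k}{\log\log n}\right),\]
where the implied constant is absolute. In the first case $A$ is a $\{0,1\}$-tensor that does not depend on $F$.
\end{theorem}
\begin{proof}
We may assume $n$ is large. Apply Theorem \ref{few} with $N=n^k$ and $p=\lfloor\log\log n/(4c_0)\rfloor$, so that $2^{c_0p}\le(\log n)^{1/4}$. Then $2^{2^{c_0p}}\le n\le N$, which settles characteristic zero. If $k\le2^{\sqrt{\log n}}$, then $\log N\le2^{2\sqrt{\log n}}$, and part (i) gives $d\le2^{2(\log n)^{3/4}}\le n$. In both cases we append zero slices until there are $n$.
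\end{proof}

\begin{corollary}
Let $r=2k+1\ge3$, and suppose that $k\le2^{\sqrt{\log n}}$ or that $F$ has characteristic zero. There is an explicit $[n]^r$ tensor over $F$ of rank at least $4n^{\lfloor r/2\rfloor}-O(n^{\lfloor r/2\rfloor}/\log\log n)$.
\end{corollary}
\begin{proof}
As in \cite{Wei11,AFT11}, read each of the first two indices of the tensor $A$ of Theorem \ref{main} as a $k$-tuple in $[n]^k$. Merging the indices again sends simple tensors to simple tensors, so every decomposition of the new tensor yields one of $A$ with as many terms.
\end{proof}

\section{Conclusion}
The leading constant for explicit $n^k\times n^k\times n$ tensors with $k\ge2$, and for the corresponding hypercubes of odd order, rises from $2$ to $4$. Over every field this covers the whole range of odd orders in Raz's theorem. The gain is asymptotic: our error term is much weaker than those of \cite{Wei11,AFT11}, and the bound overtakes theirs only for very large $n$. It also concerns rank alone. Step 3 of the proof of Theorem \ref{block} needs the chosen slices to vanish exactly on $B_0$, so it says nothing about border rank.

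\subsection{Open Problems}
\begin{itemize}
\item Can the constant $4$ be exceeded for $k\ge2$? It is the minimum of $1/x+1/(1-x)$, and our argument has no control over the degree $i\approx xp$ at which the cycles appear. The bounds required by \cite{Raz10} remain far out of reach.
\item Are there explicit mixing spaces of constant dimension in positive characteristic? With Theorem \ref{block}, they would give rank $(4-o(1))n^k$ with no restriction on $k$.
\item For even $r$, is there an explicit $[n]^r$ tensor of rank $(1+\varepsilon)n^{r/2}$ for some fixed $\varepsilon>0$?
\end{itemize}

\subsection{Additional Notes}
Several ingredients come from earlier work. The closest is \cite{Dvi25}, where the terms of a decomposition are annihilated partly from the left and partly from the right, and expansion rules out the resulting zero block. Step 2 of the proof of Theorem \ref{block} is a vector-valued form of that argument. Exterior powers entered the subject through Koszul flattenings \cite{LO15}, and our cycles are Koszul cycles in the sense of \cite{Gre84}. Step 3 is an instance of Sylvester's rank inequality, which is applied to tensor rank in \cite{WS22}. The use of a generic low-rank slice that involves every term of a decomposition appears in Shitov's bound for multiplying $2\times2$ by $2\times m$ matrices. That proof is presented by Yang \cite{Yan26}, who extends it using skew-symmetric maps.

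Initial subspaces were used to construct dimension expanders in \cite{DS11}, and tensors made of shifts appear in \cite{LM25,Lov26}. The minimization of $\Psi$ is modeled on semistable reduction \cite{Lan75}. Theorem \ref{charzero} combines the expanders of \cite{LZ08,Har08} with the normalization of \cite{KN79}.

\begin{thebibliography}{99}
\bibitem{AIKPS90} M. Ajtai, H. Iwaniec, J. Koml\'os, J. Pintz, E. Szemer\'edi. Construction of a thin set with small Fourier coefficients. \emph{Bull. London Math. Soc.} 22, 1990.
\bibitem{AFT11} B. Alexeev, M. Forbes, J. Tsimerman. Tensor rank: some lower and upper bounds. \emph{CCC}, 2011. arXiv:1102.0072.
\bibitem{BD80} M. Brown, D. Dobkin. An improved lower bound on polynomial multiplication. \emph{IEEE Trans. Comput.} 29, 1980.
\bibitem{Dvi25} Z. Dvir. Tensor rank and dimension expanders. arXiv:2511.02670, 2025.
\bibitem{DS11} Z. Dvir, A. Shpilka. Towards dimension expanders over finite fields. \emph{Combinatorica} 31, 2011.
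\bibitem{Gre84} M. Green. Koszul cohomology and the geometry of projective varieties. \emph{J. Differential Geom.} 19, 1984.
\bibitem{Har08} A. Harrow. Quantum expanders from any classical Cayley graph expander. \emph{Quantum Inf. Comput.} 8, 2008.
\bibitem{Har77} R. Hartshorne. \emph{Algebraic Geometry}. Springer, 1977.
\bibitem{KN79} G. Kempf, L. Ness. The length of vectors in representation spaces. \emph{Lecture Notes in Math.} 732, 1979.
\bibitem{LM25} J. M. Landsberg, M. Micha{\l}ek. Towards finding hay in a haystack: explicit tensors of border rank greater than $2.02m$ in $\mathbb C^m\otimes\mathbb C^m\otimes\mathbb C^m$. \emph{Theory Comput.} 21, 2025.
\bibitem{LO15} J. M. Landsberg, G. Ottaviani. New lower bounds for the border rank of matrix multiplication. \emph{Theory Comput.} 11, 2015.
\bibitem{Lan75} S. Langton. Valuative criteria for families of vector bundles on algebraic varieties. \emph{Ann. of Math.} 101, 1975.
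\bibitem{Lov26} B. Lovitz. Explicit tensors beyond the linear flattening barrier. arXiv:2610.08504, 2026.
\bibitem{Lub94} A. Lubotzky. \emph{Discrete Groups, Expanding Graphs and Invariant Measures}. Birkh\"auser, 1994.
\bibitem{LZ08} A. Lubotzky, E. Zelmanov. Dimension expanders. \emph{J. Algebra} 319, 2008.
\bibitem{Raz10} R. Raz. Tensor-rank and lower bounds for arithmetic formulas. \emph{STOC}, 2010.
\bibitem{Str73} V. Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.} 264, 1973.
\bibitem{WS22} K. Wang, A. Seigal. Lower bounds on the rank and symmetric rank of real tensors. arXiv:2202.11740, 2022.
\bibitem{Wei11} B. Weitz. An improvement on ranks of explicit tensors. arXiv:1102.0580, 2011.
\bibitem{Yan26} J. Yang. New lower bounds on tensor rank of $(n,2,m)$ matrix multiplication with GPT-6. arXiv:2609.14393, 2026.
\end{thebibliography}

\end{document}
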